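# Multiple ties for independent martingales and Brown–Resnick processes with random volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many independent continuous martingales can meet at the same positive time when their volatilities stay in a common interval $[\sigma,\Lambda\sigma]$. For three martingales the critical ratio is $3$. They never meet if $\Lambda<3$, and their meeting times are locally finite if $\Lambda=3$. For every $\Lambda>3$, three independent copies of a suitable martingale meet uncountably often with positive probability. The largest possible multiplicity is of order $\Lambda$. The same thresholds govern ties at the maximum of Brown–Resnick type processes in which the volatility of a spectral function may depend on its initial level. Without this dependence the process is max-stable, and we show that it has no triple tie, whatever its continuous exponential martingale. Finally, for every finite $\Lambda$, the third highest spectral function is negligible in power variations at the scale of the central limit theorem.

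## 1 Introduction

The process of Brown and Resnick (1977), like its generalizations by Kabluchko, Schlather and de Haan (2009), is the upper envelope of a Poisson family of independent paths. Its fine structure depends on how these paths exchange the lead. Robert (2018) considers paths that are exponential martingales with a deterministic volatility. He obtains a central limit theorem for power variations whose bias is a sum of local times, one for each *pair* of paths. Triples are discarded in Step 6 of the proof of his Proposition 3, because a triple tie would force a planar diffusion to hit a point.

In this paper we ask whether triple ties are still excluded when the volatility is random. The paths remain independent, and each may adjust its volatility to its own past only. Planar Brownian motion only just misses points, so the outcome is not obvious.

We prove that three independent martingales with volatilities in $[\sigma,\Lambda\sigma]$ cannot meet at a positive time if $\Lambda<3$, and can do so if $\Lambda>3$. At $\Lambda=3$ we show that the meeting times are locally finite, but we do not decide whether there can be any. A meeting of $k\ge3$ such martingales is impossible if $k>8\Lambda+1$ and possible if $k\le\Lambda/56$. For Brown–Resnick type processes these thresholds apply when the volatility may depend on the initial level of the path. In the max-stable case there is never a triple tie.

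The closest results known to us concern *interacting* particles: see Bass and Pardoux (1987), Ichiba and Karatzas (2010) and Sarantsev (2015). When the volatility depends on the rank, triple collisions are absent exactly when the variances are concave in the rank, so every ratio $\Lambda>1$ allows them. That mechanism requires each particle to see the others. For a single martingale, concentration at a fixed time was studied by Fabes and Kenig (1981), Gurel-Gurevich, Peres and Zeitouni (2014) and Armstrong and Zeitouni (2016). We know of no earlier example of a triple collision of independent martingales with bounded, nondegenerate volatility, nor of a threshold excluding one.

Several of our tools are borrowed. We need an integrability estimate for the density of a martingale, of the kind studied by Krylov (2016) and Dong and Li (2026). We prove the version we use and claim no priority for it. Its exponent has the form found by Astala (1994) for quasiconformal maps. Its proof adapts the convexity argument of Šverák (1992), which Guerra (2026) applies to the Burkholder function. The building block of our three-particle example is a laminate, as in Astala, Faraco and Székelyhidi (2008). The new part is the passage, in both directions, between densities and actual collisions.

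Section 2 gives the definitions. Section 3 states the results, first for finitely many martingales and then for Brown–Resnick processes. The proofs are in the Appendix.

## 2 Setting, definitions and assumptions

Fix $\sigma>0$ and $\Lambda\ge1$. Let $\mathcal M(\Lambda)$ be the set of laws on $C[0,1]$ under which $X-X_0$ is a martingale in the filtration of $X$ and
$$\sigma^2\le \frac{d\langle X\rangle_t}{dt}\le\Lambda^2\sigma^2 .$$
These are the laws of the processes $X_0+\int_0^tH_s\,dW_s$ with $H$ progressively measurable and $\sigma\le H\le\Lambda\sigma$. The law of $X_0$ is arbitrary. By scaling, the value of $\sigma$ plays no role.

We use three standard facts.

- The paths are almost surely Hölder continuous of every order below $1/2$.
- Conditional laws of the future given the past satisfy the same bounds.
- A sequence in $\mathcal M(\Lambda)$ with a fixed initial law is tight, and its limit points lie in $\mathcal M(\Lambda)$. Indeed, the bounds say that $(X_t-X_0)^2-\sigma^2t$ is a submartingale and $(X_t-X_0)^2-\Lambda^2\sigma^2t$ is a supermartingale.

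For processes $X_1,\dots,X_k$ we write
$$\mathcal T_k=\{t\in(0,1]:X_{1,t}=\dots=X_{k,t}\}.$$

Let $R_1>R_2>\cdots$ be the points of a Poisson process on $(0,\infty)$ with mean measure $dr/r^2$. Given these points, let $M_1,M_2,\dots$ be independent continuous local martingales started at $0$, where $M_i$ has law $\kappa(R_i,\cdot)$ for some kernel $\kappa$. Put
$$V_i=\exp\big(M_i-\tfrac12\langle M_i\rangle\big),\qquad Z_i=\log (R_iV_i),\qquad \eta=\bigvee_{i\ge1}R_iV_i .$$
A *tie of order $k$* is a time $t\in[0,1]$ at which $Z_{i,t}=\log\eta_t$ for at least $k$ indices. We consider two assumptions.

**(S)** The law $\kappa(r,\cdot)$ does not depend on $r$, and $\mathbb E[\sup_tV_{1,t}]<\infty$.

**(L$_\Lambda$)** The law $\kappa(r,\cdot)$ belongs to $\mathcal M(\Lambda)$ for every $r$.

Under (S), $\eta$ is simple max-stable, and no bound is imposed on the volatility. Under (L$_\Lambda$), $\eta$ is max-infinitely divisible. Related envelopes with level-dependent speeds appear in Scheffel (2026). The processes of Robert (2018) satisfy (S), and (L$_\Lambda$) for suitable $\sigma$ and $\Lambda$.

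## 3 Multiple ties

### 3.1 Ties of independent martingales

We begin with three martingales.

**Proposition 1.**

*(i) If $\Lambda<3$ and $X_1,X_2,X_3$ are independent with laws in $\mathcal M(\Lambda)$, then $\mathcal T_3$ is almost surely empty.*

*(ii) If $X_1,X_2,X_3$ are independent with laws in $\mathcal M(3)$, then $\mathbb E[\#(\mathcal T_3\cap[\delta,1])]<\infty$ for every $\delta>0$.*

*(iii) If $\Lambda>3$, there is a law in $\mathcal M(\Lambda)$, with an absolutely continuous initial distribution, such that for three independent copies $\mathcal T_3$ is uncountable with positive probability.*

In (i) and (ii) the three laws may differ, and no Markov property is assumed.

**Remark 1.** We do not know whether $\mathcal T_3$ can be nonempty when $\Lambda=3$. Proposition 1 does show that infinitely many meetings in a compact subset of $(0,1]$ are possible if and only if $\Lambda>3$.

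Four independent Brownian motions are far from meeting. Nevertheless every multiplicity can be reached, and the ratio required is linear in the multiplicity.

**Proposition 2.** *Let $k\ge3$.*

*(i) If $k>8\Lambda+1$ and $X_1,\dots,X_k$ are independent with laws in $\mathcal M(\Lambda)$, then $\mathcal T_k$ is almost surely empty.*

*(ii) If $\Lambda\ge56k$, there is a law in $\mathcal M(\Lambda)$, with an absolutely continuous initial distribution, such that for $k$ independent copies $\mathbb P(\mathcal T_k\neq\emptyset)\ge1/2$.*

### 3.2 Ties and power variations of Brown–Resnick processes

In the examples above, the martingales use their absolute position to choose their volatility. Under (S) a spectral function does not know its level, and this is enough to exclude triple ties.

**Proposition 3.** *Under (S), almost surely no three of the functions $Z_i$ take the same value at the same time. In particular there is no tie of order $3$.*

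When the level is available, the thresholds of Section 3.1 reappear.

**Proposition 4.** *Under (L$_\Lambda$), almost surely:*

- *there is no tie of order $3$ if $\Lambda<3$;*
- *there are finitely many ties of order $3$ if $\Lambda=3$;*
- *there is no tie of order $k>8\Lambda+1$.*

*If $\Lambda>3$, some kernel satisfying (L$_\Lambda$) gives uncountably many ties of order $3$ with positive probability. If $k\ge3$ and $\Lambda\ge56k$, some such kernel gives a tie of order $k$ with positive probability.*

We return to the normalized power variations
$$B(p,\log\eta)^n_t=n^{p/2-1}\sum_{i=1}^{\lfloor nt\rfloor-1}|\Delta_i^n\log\eta|^p,\qquad \Delta_i^nX=X_{i/n}-X_{(i-1)/n}.$$
Let $\tilde\Delta^n_i=\Delta_i^n(Z_j\vee Z_l)$, where $Z_j$ and $Z_l$ are the two highest functions at time $(i-1)/n$, with equalities resolved by the index. Define $\tilde B(p)^n_t$ by the same sum with $\tilde\Delta_i^n$ in place of $\Delta_i^n\log\eta$. Put
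$$d=0\ \text{ if }\Lambda\le3,\qquad d=\frac{\Lambda-3}{2(\Lambda-1)}\ \text{ if }\Lambda>3 .$$
Note that $d<1/2$.

**Proposition 5.** *Under (L$_\Lambda$), for all $\delta>0$ and $p\ge1$, we have in probability*
$$n^{-d-\delta}\,\#\{i\le n:\tilde\Delta_i^n\ne\Delta_i^n\log\eta\}\to0\quad\text{and}\quad \sqrt n\,\sup_{t\le1}\big|B(p,\log\eta)_t^n-\tilde B(p)_t^n\big|\to0 .$$

**Remark 2.** The reduction to pairs in Robert (2018) therefore remains valid even when triple ties occur. We do not claim a central limit theorem for merely measurable volatilities.

## 4 Appendix

The constant $C$ may change from line to line and never depends on $\varepsilon$ or $n$. We write $\Phi$ for the standard Gaussian distribution function, $\bar\Phi=1-\Phi$, and $\varphi_\varepsilon$ for the centered Gaussian density with variance $\varepsilon^2$.

### 4.1 Proof of Proposition 1

We take $\sigma^2=1/\Lambda$, so that $a_t=d\langle X\rangle_t/dt\in[1/\Lambda,\Lambda]$. All processes are continued after time $1$ by independent standard Brownian motions. Steps 1 to 4 prove (i) and (ii), and Steps 5 to 8 prove (iii).

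For $X$ with law in $\mathcal M(\Lambda)$ and $\varepsilon\le1/2$, let
$$g(t,x)=\mathbb E[\varphi_\varepsilon(x-X_t)],\qquad h(t,x)=\mathbb E[a_t\varphi_\varepsilon(x-X_t)],\qquad \bar g=g\vee h .$$
Then $g\wedge h\ge\bar g/\Lambda$ and $\bar g\le\Lambda/\varepsilon$. We first show that, with $C$ depending only on $\Lambda$,
$$\int_0^2\!\!\int_{\mathbb R} t\,g^3\,dx\,dt\le\begin{cases}C&\text{if }\Lambda<3,\\ C\log(1/\varepsilon)&\text{if }\Lambda=3,\\ C\varepsilon^{-2d}&\text{if }\Lambda>3.\end{cases}\tag{1}$$
Enlarging $\Lambda$ if necessary, we assume $\Lambda>2$. Conditioning on $X_0$ and using Jensen's inequality, we assume $X_0=0$.

**Step 1) The distance to the laws with density at most $c$.** Let $F_t(x)=\int_{-\infty}^xg(t,y)\,dy$, an element of the affine Hilbert space $\mathbb I_{[0,\infty)}+L^2(\mathbb R)$. By Itô's formula, $t\mapsto F_t$ is Lipschitz in this space, with derivative $\frac12\partial_xh$ for almost every $t$.

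Fix $c\ge1$. Let $\mathcal K$ be the closed convex set of those $G$ in this space for which $cx-G(x)$ is nondecreasing, and put $\mathcal E(t)=\operatorname{dist}(F_t,\mathcal K)^2$.

We identify the projection of $F_t$ on $\mathcal K$. Let
$$v(x)=\frac{cx^2}{2}-\int_{-\infty}^xF_t(y)\,dy,$$
let $v_*$ be the greatest convex minorant of $v$, and let $O=\{v>v_*\}$. Outside $O$ we have $v_*'=v'$ and $v''=c-g\ge0$. Each component $I$ of $O$ is a bounded interval on which $v_*'$ is constant. Hence
$$\int_I(g-c)\,dx=0,\qquad |O|\le1/c .\tag{2}$$
The set $O$ is bounded, since each component meets the compact set $\{g(t,\cdot)\ge c\}$.

Put $\psi=v_*'-v'$ and $G=F_t-\psi=cx-v_*'$, so that $G\in\mathcal K$. Let $\tilde G=cx-\xi$ be another element of $\mathcal K$. Since $dv_*'$ gives no mass to $O$, integration by parts yields
$$\int\psi\,(\tilde G-G)\,dx=\int(v-v_*)\,d(v_*'-\xi)=-\int(v-v_*)\,d\xi\le0 .$$
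Thus $G$ is the projection of $F_t$, and $\mathcal E(t)=\int\psi^2dx$.

The squared distance to a closed convex set is continuously differentiable, and here its gradient is $2\psi$. The function $\psi$ vanishes outside $O$, and $\psi'=g-c$ in $O$. Using (2), we get for almost every $t$
$$\mathcal E'(t)=\int\psi\,\partial_xh\,dx=-\int_O(g-c)(h-c)\,dx .$$
The product $(g-c)(h-c)$ is nonnegative on $O\cap\{\bar g\le c\}$. It is nonpositive on $O^c\cap\{\bar g>c\}$, where $g\le c<h$. Therefore
$$\int(\bar g-c)_+\Big(\frac{\bar g}{\Lambda}-c\Big)dx\le\int_{\{\bar g>c\}}(g-c)(h-c)\,dx\le-\mathcal E'(t).\tag{3}$$
On a component $I$ we have $|\psi|\le\int_I(g-c)_+dx\le1$. With (2) and the Cauchy–Schwarz inequality, this gives
$$\mathcal E(t)\le\min\Big(c^{-1},\ c^{-2}\int(\bar g-c)_+^2\,dx\Big).\tag{4}$$

**Step 2) Proof of (1).** Let $S(c)=\int_0^2\int t\,(\bar g-c)_+^2\,dx\,dt$. Multiply (3) by $\Lambda t$ and integrate by parts in $t$. Then use the first bound in (4) for $t\le1/c$ and the second for $t>1/c$. We obtain
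$$S(c)+\frac{\Lambda-1}{2}\,c\,S'(c)\le\Lambda\int_0^2\mathcal E(t)\,dt\le\Lambda\big(c^{-2}+c^{-1}S(c)\big).$$
With $\beta=2/(\Lambda-1)<2$, this reads
$$(c^\beta S)'\le\beta\Lambda\big(c^{\beta-3}+c^{-2}\,c^\beta S\big).$$
Gronwall's lemma gives $S(c)\le C(1+S(1))c^{-\beta}$ for $c\ge1$.

To bound $S(1)$, note that $\frac{d}{dt}\int F_t(1-F_t)\,dx=\int gh\,dx$. Moreover $\int F_2(1-F_2)\,dx$ is at most the first absolute moment of $F_2$, hence at most $\sqrt{2\Lambda+1}$. Since $\bar g^2\le\Lambda gh$, we get $S(1)\le C$.

Finally $g^3\le4g+8(\bar g-1)_+^3$, and
$$\int_0^2\!\!\int t\,(\bar g-1)_+^3\,dx\,dt=3\int_1^{\Lambda/\varepsilon}S(c)\,dc\le C\int_1^{\Lambda/\varepsilon}c^{-\beta}dc .$$
As $1-\beta=(\Lambda-3)/(\Lambda-1)$, this proves (1).

**Step 3) A near meeting contributes at every later scale.** Let
$$K_\varepsilon(x_1,x_2,x_3)=\int\prod_{i=1}^3\varphi_\varepsilon(x-x_i)\,dx .$$
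For a triple $\mathbf X$ of independent processes, $\mathbb E[K_\varepsilon(\mathbf X_t)]=\int g_1g_2g_3\,dx$. We claim that there is $c_0=c_0(\Lambda)>0$ with the following property. If the starting points are deterministic and within distance $\varepsilon$ of each other, then
$$\mathbb E\int_{r^2}^{2r^2}K_\varepsilon(\mathbf X_t)\,dt\ge c_0\qquad\text{for all }r\ge4\varepsilon .\tag{5}$$

We use the occupation time form of the Krylov–Safonov estimate. See Section 3 of Krylov (2021); dimension one is obtained by adding an independent Brownian coordinate.

> There is $c_1=c_1(\Lambda)>0$ such that the following holds. Let $U$ be a diffusion $dU_t=\sqrt{a(t,U_t)}\,dW_t$ with $a$ Borel, $1/\Lambda\le a\le\Lambda$ and $|U_0|\le r/2$. Let $D_r=[r^2,2r^2]\times[-r,r]$. Then $\mathbb E\int\mathbb I_\Gamma(t,U_t)\,dt\ge c_1r^2$ for every Borel set $\Gamma\subset D_r$ with $|\Gamma|\ge|D_r|/4$.

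Translate so that $X_{1,0}=0$. The function $g_i(t,\cdot)$ is the density of $X_{i,t}+\varepsilon N$, with $N$ an independent standard Gaussian variable. By the mimicking theorem of Gyöngy (1986) and Brunick and Shreve (2013), it is also the density of the diffusion with the same initial law and coefficient $a=h_i/g_i$. This diffusion is unique, since $a$ is locally Lipschitz in $x$. It starts in $[-r/2,r/2]$ with probability at least $1/2$.

Hence $\int_\Gamma g_i\ge c_1r^2/2$ whenever $\Gamma\subset D_r$ and $|\Gamma|\ge|D_r|/4$. As $|D_r|=2r^3$, the set $\{g_i<c_1/(4r)\}$ fills less than a quarter of $D_r$. All three densities are therefore at least $c_1/(4r)$ on a quarter of $D_r$. This gives (5) with $c_0=c_1^3/128$.

**Step 4) Counting the meetings.** Now let the initial laws be arbitrary. Fix $\delta,\rho\in(0,1)$ and a finite grid in $[\delta,1]$. Let $\tau_1$ be the first grid time at which the three processes are within $\varepsilon$ of each other. Let $\tau_{j+1}$ be the first such grid time not earlier than $\tau_j+\rho$. Denote by $N_*$ the number of these times.

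Given the three paths up to a grid time, the three futures are independent and satisfy the same volatility bounds. We apply (5) after each $\tau_j$, with $r^2=16\cdot2^l\varepsilon^2$ for all integers $l\ge0$ such that $2r^2\le\rho$. The time intervals involved do not overlap, so
$$c_0\Big\lfloor\log_2\frac{\rho}{16\varepsilon^2}\Big\rfloor\,\mathbb E[N_*]\le\mathbb E\int_\delta^2K_\varepsilon(\mathbf X_t)\,dt\le\frac1\delta\max_i\int_0^2\!\!\int t\,g_i^3\,dx\,dt .\tag{6}$$

Let $N_\rho$ be the largest number of points of $\mathcal T_3\cap[\delta,1]$ with mutual distances at least $2\rho$. By continuity, $\liminf N_*\ge N_\rho$ as the mesh of the grid tends to $0$. By Fatou's lemma, (6) holds with $N_\rho$ in place of $N_*$ for all small $\varepsilon$.

Let $\varepsilon\to0$ and use (1). If $\Lambda<3$ we get $\mathbb E[N_\rho]=0$. If $\Lambda=3$ we get $\mathbb E[N_\rho]\le C/\delta$, with $C$ independent of $\rho$. Letting $\rho\to0$ proves (i) and (ii).

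**Step 5) The building block.** From now on $\Lambda>3$. Let
$$\mathcal C=\{(g,h):g>0,\ 1/\Lambda<h/g<\Lambda\},$$
an open convex cone. For a smooth function $u(t,x)$, put $Du=(\frac12\partial_x^2u,\partial_tu)$. Every pair $(g,h)=(1,1)+Du$ satisfies $\partial_tg=\frac12\partial_x^2h$.

We need the following splitting property. Let $P=\lambda P_1+(1-\lambda)P_2$, where $P_1,P_2\in\mathcal C$ differ in one coordinate only, and let $0<\lambda'<\lambda<1$. Then for every nonempty bounded open set $U\subset\mathbb R^2$ there is $u\in C_c^\infty(U)$ such that $P+Du\in\mathcal C$ everywhere, and $P+Du=P_1$ on an open subset of $U$ of area larger than $\lambda'|U|$.

To see this, take a smooth $1$-periodic function $\theta$ with mean zero and values in $[-\lambda,1-\lambda]$, equal to $1-\lambda$ on an interval of length larger than $\lambda'$. Let $\Theta_1,\Theta_2$ be periodic with $\Theta_1'=\Theta_2''=\theta$. Let $\chi\in C_c^\infty(U)$ take values in $[0,1]$ and equal $1$ on an open set of nearly full area. Put
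$$u=bL^{-1}\chi\,\Theta_1(Lt)\ \text{ if }P_1-P_2=(0,b),\qquad u=2bL^{-2}\chi\,\Theta_2(Lx)\ \text{ if }P_1-P_2=(b,0).$$
Then $Du=\chi\theta\,(P_1-P_2)+O(1/L)$, where $\theta$ is evaluated at $Lt$ or $Lx$. There is no error term in the interior of $\{\chi=1\}$. The point $P+\chi\theta(P_1-P_2)$ lies on the segment $[P_1,P_2]\subset\mathcal C$, so any large $L$ works.

Since $\Lambda>3$, we can choose $\gamma>1$ and $\ell$ with
$$\gamma+1+\gamma^{-1}<\ell<\Lambda .\tag{7}$$
Consider the two splittings
$$(1,1)=\lambda_1(1,\gamma)+(1-\lambda_1)(1,1/\ell),\qquad\lambda_1=\frac{\ell-1}{\gamma\ell-1},$$
$$(1,\gamma)=\lambda_2(\gamma,\gamma)+(1-\lambda_2)(\gamma/\ell,\gamma),\qquad\lambda_2=\frac{\ell-\gamma}{\gamma(\ell-1)} .$$
All these points lie in $\mathcal C$. The first inequality in (7) is equivalent to
$$\gamma^3\lambda_1\lambda_2=\frac{\gamma^2(\ell-\gamma)}{\gamma\ell-1}>1 .$$

Apply the first splitting in $Q=(0,1)^2$, and the second in the open set that it produces. We obtain $u\in C_c^\infty(Q)$ such that $(1,1)+Du$ lies in $\mathcal C$ everywhere and equals $(\gamma,\gamma)$ on an open set of area larger than $\gamma^{-3}$. For some small $r$, this set contains disjoint open rectangles $Q_1,\dots,Q_J$ of duration $r^2$ and width $r$ with
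$$m:=J(\gamma r)^3>1 .$$
Fix $b>0$ such that $Q^*=[2b,1-2b]^2$ contains the support of $u$, and hence all the $Q_j$.

**Step 6) Iteration.** Let $T_j$ be the map $(t,x)\mapsto(r^2t,rx)$ followed by the translation that makes $T_j(Q)=Q_j$. For a word $w=j_1\cdots j_k$ of length $|w|=k$, put
$$T_w=T_{j_1}\circ\dots\circ T_{j_k},\qquad Q_w=T_w(Q),\qquad u_w=(\gamma r^2)^{k}\,u\circ T_w^{-1}.$$
Then $Du_w=\gamma^k(Du)\circ T_w^{-1}$. Including the empty word in the sum, define
$$(g_n,h_n)=(1,1)+\sum_{|w|<n}Du_w .$$
By induction, $(g_n,h_n)$ takes its values in $\mathcal C$ and equals $\gamma^n(1,1)$ on $Q_w$ when $|w|=n$. Moreover
$$(g_n,h_n)=\gamma^{|w|}(1,1)\quad\text{on }T_w(Q\setminus Q^*),\qquad|w|\le n.\tag{8}$$

Extend these functions periodically in $x$. Let $X^n$ be the diffusion with smooth coefficient $a_n=h_n/g_n$, started from the uniform law on $[0,1]$. Its law is in $\mathcal M(\Lambda)$. We have $g_n(0,\cdot)=1$ and
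$$\partial_tg_n=\tfrac12\partial_x^2(a_ng_n),\tag{9}$$
so $g_n(t,\cdot)$ is the density of $X_t^n$ modulo $1$.

For $|w|=n$ write $Q_w=(t_w,t_w+r^{2n})\times I_w$, and let $A_w=\{X^n_{t_w}\in I_w+\mathbb Z\}$. Then $\mathbb P(A_w)=(\gamma r)^n$.

**Step 7) Correlations.** Let $v,w$ be words of length $n$ whose longest common prefix has length $k$. We claim that
$$\mathbb P(A_v\cap A_w)\le C(\gamma r)^{2n-k},\tag{10}$$
with $C$ independent of $n$, $v$ and $w$. This is clear if $k\ge n-1$. If $v\neq w$ and $t_v=t_w$, the two events are disjoint. So assume that $k\le n-2$ and $t_v<t_w$, and let $w'$ be the prefix of $w$ of length $k+1$.

Fix $y\in I_v$. Let $q(t,x)$ be the transition density on the circle from $(t_v,y)$, extended by $0$ for $t\le t_v$. It is a smooth solution of equation (9) away from $(t_v,y)$. In particular it is a solution in $Q_{w'}$, which does not contain this point.

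By (8), $q$ solves the heat equation in $T_{w'}(Q\setminus Q^*)$. The value of a nonnegative solution of the heat equation at a point is at most a constant times its mean over a backward parabolic cylinder with top center at that point. We use cylinders of radius $br^{k+1}/2$, together with $\int q(t,x)\,dx\le1$. This gives $q\le Cr^{-(k+1)}$ on the boundary of the rectangle $T_{w'}([b,1-b]^2)$.

On this boundary $g_n=\gamma^{k+1}$, so there we have
$$q\le C(\gamma r)^{-(k+1)}g_n .$$
Both sides solve the same linear parabolic equation with smooth coefficients. By the comparison principle, the inequality holds throughout the rectangle, which contains $\{t_w\}\times I_w$. Integrating over $I_w$ shows that the conditional probability of $A_w$ given $A_v$ is at most $C(\gamma r)^{n-k-1}$. This proves (10).

**Step 8) The limit.** Take three independent copies $X_1^n,X_2^n,X_3^n$, and let $B_w$ be the event that $A_w$ occurs for all three. On the compact space $\Sigma=\{1,\dots,J\}^{\mathbb N}$, define the random measure
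$$\nu_n=m^{-n}\sum_{|w|=n}\mathbb I_{B_w}\,\delta_{w111\cdots}.$$
Then $\mathbb E[\nu_n(\Sigma)]=1$.

At most $J^{2n-k}$ pairs of words have a longest common prefix of length $k$. By independence and (10), they contribute at most $Cm^{-k}$ to $\mathbb E[\nu_n(\Sigma)^2]$. Writing $[w]$ for the set of sequences that begin with $w$, and using $m>1$, we get
$$\mathbb E\sum_{|w|=k}\nu_n([w])^2\le Cm^{-k},\qquad0\le k\le n.\tag{11}$$

Along a subsequence, $(X_1^n,X_2^n,X_3^n,\nu_n)$ converges in law to some $(X_1,X_2,X_3,\nu)$. The $X_i$ are independent with a common law in $\mathcal M(\Lambda)$. By uniform integrability, $\mathbb E[\nu(\Sigma)]=1$. The sets $[w]$ are open and closed, so (11) holds for $\nu$ and every $k$. Hence $\nu$ almost surely has no atom.

For $\omega\in\Sigma$, let $(t(\omega),x(\omega))$ be the point common to the rectangles $Q_w$, where $w$ runs over the prefixes of $\omega$. This map is well defined, continuous and injective, because $\overline{Q_{wj}}\subset Q_w$ and rectangles of the same level are disjoint. The functional
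$$\int_\Sigma\sum_{i=1}^3\operatorname{dist}\big(X_{i,t(\omega)}-x(\omega),\mathbb Z\big)\,\nu(d\omega)$$
is continuous in $(X_1,X_2,X_3,\nu)$. For the approximations it tends to $0$ in probability, by the definition of $B_w$ and the tightness of the paths. It therefore vanishes almost surely in the limit.

On $\{\nu\neq0\}$, uncountably many $\omega$ thus satisfy $X_{i,t(\omega)}\equiv x(\omega)$ modulo $1$ for $i=1,2,3$. By injectivity, their times $t(\omega)$ are distinct. Consequently there are integers $k_2,k_3$ such that, with positive probability, $X_1=X_2+k_2=X_3+k_3$ at uncountably many times.

Add to the $X_i$ independent, identically distributed integers whose law has full support, chosen independently of the processes. The resulting law proves (iii). $\square$

### 4.2 Proof of Proposition 2

We take $\sigma=1$.

**Step 1) Proof of (i).** Let $\alpha=1/(4\Lambda)$ and
$$e(y)=\exp\Big(-\frac{y^2}{4\Lambda^2}\Big),\qquad f(y)=\int_{y}^\infty\tanh(z)\,e(z)\,dz .$$
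The function $f$ is smooth, even, positive and decreasing in $|y|$, and $f\le\sqrt\pi\,\Lambda\,e$. For $1\le a\le\Lambda^2$,
$$af''+yf'\le-\Big(1-\tanh^2y+\tfrac12y\tanh y\Big)e\le-\tfrac12e\le-\alpha f .$$
Fix $x\in\mathbb R$ and $T\in(0,1]$, and put $s=T+\varepsilon^2-t$. By Itô's formula, $s^{-\alpha/2}f((X_t-x)/\sqrt s)$ is a supermartingale on $[0,T]$. Hence
$$\mathbb P(|X_T-x|\le\varepsilon)\le\frac{f(0)}{f(1)}\Big(\frac{\varepsilon}{\sqrt T}\Big)^{\alpha}.$$

Since $\alpha(k-1)>2$, we can choose $\theta<1/2$ with $\theta\alpha(k-1)>1$. Suppose that $\mathcal T_k$ meets $[\delta,1]$. By Hölder continuity, for all large $n$ there is a time $i/n\in[\delta,1]$ at which $X_2,\dots,X_k$ are within $n^{-\theta}$ of $X_1$. By independence, the probability of this last event is at most $Cn^{1-\theta\alpha(k-1)}$, which tends to $0$. This proves (i).

**Step 2) A trap.** Let $\varsigma=1$ on $[-1,1]$ and $\varsigma=\Lambda$ elsewhere. Let $Y$ be the weak solution of $dY=\varsigma(Y)\,dW$ with $Y_0=y$. We claim that
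$$\mathbb E|Y_1|\le|y|+1,\qquad\mathbb P(|Y_1|>1)\le\frac{|y|+2}{\Lambda}.\tag{12}$$
The first bound follows from the Itô–Tanaka formula for the function equal to $(1+x^2)/2$ on $[-1,1]$ and to $|x|$ elsewhere. It implies that the local time of $Y$ at $0$ satisfies $\mathbb E[L^0_1]\le1$.

For the second bound, define for $s>0$
$$v(s,x)=\frac{2}{1+\Lambda}\Phi\Big(\frac{x-1}{\sqrt s}\Big)\ \text{ if }x\le1,\qquad v(s,x)=1-\frac{2\Lambda}{1+\Lambda}\bar\Phi\Big(\frac{x-1}{\Lambda\sqrt s}\Big)\ \text{ if }x\ge1 .$$
This function is nonnegative and of class $C^{1,2}$. It solves $\partial_sv=\frac12\varsigma^2\partial_x^2v$ for $x\ge0$, and it tends to $1$ locally uniformly on $\{x>1\}$ as $s\to0$. Moreover $v(1,x)\le(1+x)/\Lambda$ for $x\ge0$, and $\partial_xv(s,0)\le1/\Lambda$. Apply Itô's formula to $v(1-t,|Y_t|)$ and let $t\uparrow1$. We get
$$\mathbb P(|Y_1|>1)\le v(1,|y|)+\mathbb E[L_1^0]/\Lambda,$$
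which proves (12).

**Step 3) A Cantor set of traps.** A *block of level $n$* is a time interval of length $16^{-n}/7$. We divide it, from left to right, into a trap, a block of level $n+1$, a second trap and a second block of level $n+1$. Each trap has length $16^{-(n+1)}$, so the lengths add up. We start from the block $[0,1/7]$ and stop at a level $N\ge1$.

Let $X^N$ start from the uniform law on $[-1,1]$. During a trap that immediately precedes a block of level $n$, give it the volatility $\varsigma(4^nX^N_t)$. At all other times give it volatility $1$.

Across a block of level $n$, the conditional mean of $|X^N|$ increases by at most $4^{-n}$. This is clear for $n=N$. It follows for smaller $n$ by backward induction, since by (12) and scaling each of the four parts contributes at most $4^{-(n+1)}$.

Take $k$ independent copies of $X^N$. Call a block of level $n$ *good* if all copies are in $[-4^{-n},4^{-n}]$ at its left endpoint. Condition on the past at the start of a good block of level $n<N$. In units of $4^{-(n+1)}$, the mean of $|X^N|$ is at most $4$ at the start of the first trap and at most $6$ at the start of the second. By (12), the probability that the two sub-blocks are not both good is at most
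$$k\,\frac{6+8}{\Lambda}\le\frac14 .$$

Say that a block *succeeds* if it contains a good block of level $N$. We claim that, given the past at its start, a good block fails with probability at most $1/2$. This is trivial at level $N$. Suppose it holds at level $n+1$. Conditioning successively at the starts of the two sub-blocks, the probability that both are good and both fail is at most $1/4$. A good block of level $n$ therefore fails with probability at most $1/4+1/4$.

The initial block is good, so
$$\mathbb P\Big(\min_{1/16\le t\le1}\ \max_{i\le k}|X^N_{i,t}|\le4^{-N}\Big)\ge\frac12 .$$
Let $N\to\infty$ along a subsequence for which the law of $X^N$ converges. The limit is in $\mathcal M(\Lambda)$. By the portmanteau theorem, $k$ independent copies of it have a common zero in $[1/16,1]$ with probability at least $1/2$. $\square$

### 4.3 Proof of Proposition 3

Fix three indices, which we denote by $1,2,3$, and let $Y_i=\log V_i$. The vector $(\log(R_1/R_2),\log(R_1/R_3))$ has a density and is independent of the $Y_i$. It is therefore enough to show that the planar curve $(Y_2-Y_1,Y_3-Y_1)$ almost surely has a range of zero area.

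**Step 1) A time change.** Continue the $M_i$ after time $1$ by independent Brownian motions. Let
$$\tau_s=\inf\Big\{t:\sum_{i=1}^3\langle M_i\rangle_t>s\Big\},\qquad\Gamma_s=(Y_2-Y_1,Y_3-Y_1)_{\tau_s}.$$
The curve $\Gamma$ is continuous and its range contains the one we study. Let $\omega(s,u)$ be the diameter of $\Gamma([s,s+u])$.

Fix $s$. The local martingales $M_{i,\tau_s+\cdot}-M_{i,\tau_s}$ have zero covariations. By Knight's theorem, they are time changes of independent Brownian motions $\beta_1,\beta_2,\beta_3$, which are independent of $\mathcal F_{\tau_s}$. Each bracket increases by at most $u$ between $\tau_s$ and $\tau_{s+u}$, so
$$\omega(s,u)\le C\Big(u+\max_i\sup_{[0,u]}|\beta_i|\Big).\tag{13}$$

**Step 2) The area measure.** For a Borel set $E\subset[0,\infty)$, let $\varrho(E)$ be the area of the set of points that $\Gamma$ first visits at a time in $E$. This is a measure, and $\varrho([s,s+u])\le\pi\,\omega(s,u)^2$.

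For $u\le1$, (13) gives $\mathbb E[\omega(s,u)^2\mid\mathcal F_{\tau_s}]\le Cu$ and $\mathbb E[\omega(s,u)^4]\le Cu^2$. Divide a dyadic interval $I$ into intervals of length $2^{-n}$ and sum the squared diameters. This sum differs from the sum of its conditional means by a variable whose second moment is $O(2^{-n})$. By the Borel–Cantelli lemma, $\varrho(I)\le C|I|$ almost surely. Hence $\varrho$ is almost surely absolutely continuous.

By (13), Brownian scaling and Blumenthal's zero-one law, for each $s$ we have almost surely
$$\liminf_{u\downarrow0}\ \omega(s,u)^2/u=0 .$$
By Fubini's theorem, this holds almost surely for almost every $s$. Lebesgue's differentiation theorem then shows that the density of $\varrho$ vanishes. The range of $\Gamma$ therefore has zero area. $\square$

### 4.4 Proof of Proposition 4

The $Z_i$ form a Poisson process on $C[0,1]$ with intensity $\mu=\int e^{-z}P_z\,dz$, where $P_z$ is the law of $z+M-\frac12\langle M\rangle$ under $\kappa(e^z,\cdot)$. The supremum of $M$ has a Gaussian tail, uniformly in $z$. Hence
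$$\mu\{f:\sup f\ge y\}<\infty\qquad\text{for every }y\in\mathbb R.\tag{14}$$
In particular, only finitely many $Z_i$ ever reach the maximum.

By Girsanov's theorem, the density $\exp(M_1/2-\langle M\rangle_1/8)$, in which $M_1$ denotes the value of $M$ at time $1$, turns $P_z$ into an equivalent law $\tilde P_z\in\mathcal M(\Lambda)$ started at $z$. Conversely, every measurable family of laws $\tilde P_z\in\mathcal M(\Lambda)$ started at $z$ arises in this way. It suffices to weight $\tilde P_z$ by $\exp(-(X_1-z)/2-\langle X\rangle_1/8)$ and to put $M=X-z+\frac12\langle X\rangle$.

**Step 1) Absence of ties.** Given the $R_i$, finitely many of the $Z_i$ are independent, with laws equivalent to laws in $\mathcal M(\Lambda)$. Their starting points are distinct, so they do not meet near time $0$. The three almost sure statements follow from Proposition 1 (i), (ii) and Proposition 2 (i).

**Step 2) Existence of ties.** Let $P$ be the law given by Proposition 1 (iii), with $k=3$, or by Proposition 2 (ii). Let $E$ be the corresponding event, on which $\mathcal T_k$ is uncountable or nonempty, so that $P^{\otimes k}(E)>0$.

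Take for $\tilde P_z$ the conditional law of $P$ given $X_0=z$, for $z$ in a Borel set that carries the initial law. For other $z$ take a Brownian law with volatility $\sigma$. Since $X_0$ has a density, $P\ll\mu$, and so $\mu^{\otimes k}(E)>0$.

Count the ordered $k$-tuples of distinct functions $Z_i$ that belong to $E$ and whose overall minimum exceeds the supremum of every other function. By the Mecke formula, their expected number is
$$\int_E\exp\Big(-\mu\big\{f:\sup f\ge\min_{j,t}f_j(t)\big\}\Big)\,\mu^{\otimes k}(df_1,\dots,df_k).$$
This is positive by (14). Every meeting of such a $k$-tuple is a tie of order $k$. $\square$

### 4.5 Proof of Proposition 5

By (14), the set $\mathcal I=\{j:\sup Z_j\ge\min Z_1-1\}$ is almost surely finite, and $\log\eta=\max_{j\in\mathcal I}Z_j$. Fix $\theta\in(0,1/2)$. Almost surely, for large $n$, each $Z_j$ with $j\in\mathcal I$ oscillates by at most $n^{-\theta}/2$ on every sampling interval. The same is then true of $\log\eta$.

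Suppose that $\tilde\Delta_i^n\neq\Delta_i^n\log\eta$. Then a function that leads at time $i/n$ is not one of the two selected at time $(i-1)/n$. At time $(i-1)/n$ this function is within $n^{-\theta}$ of the maximum, and hence so are the two selected ones. All three indices belong to $\mathcal I$, and the three functions stay within $\varepsilon=2n^{-\theta}$ of each other during the whole sampling interval. The number $N_n$ of such $i$ therefore satisfies
$$N_n\le n\sum_{\{j,k,l\}\subset\mathcal I}\big|\{t\le1:\operatorname{diam}(Z_{j,t},Z_{k,t},Z_{l,t})\le\varepsilon\}\big| .$$

Fix three distinct indices, condition on the $R_i$, and make the change of measure of Section 4.4 for these three functions. We have $\mathbb I_{\{\operatorname{diam}\le\varepsilon\}}\le C\varepsilon^2K_\varepsilon$. After rescaling space, (1) gives
$$\tilde{\mathbb E}\int_0^1t\,\mathbb I_{\{\operatorname{diam}(Z_{j,t},Z_{k,t},Z_{l,t})\le\varepsilon\}}\,dt\le C\varepsilon^{2-2d}\log(1/\varepsilon).$$
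The starting points are distinct, so for small $\varepsilon$ the indicator vanishes on a random neighborhood of $0$ that does not depend on $\varepsilon$. Convergence in probability is unaffected by an equivalent change of measure, and $\mathcal I$ is finite. It follows that $n^{-a}N_n\to0$ in probability for every $a>1-2\theta(1-d)$. Taking $\theta$ close to $1/2$ proves the first statement.

For large $n$, each index counted by $N_n$ changes the power variation by at most $n^{p/2-1-\theta p}$. Thus
$$\sqrt n\,\sup_{t\le1}\big|B(p,\log\eta)_t^n-\tilde B(p)_t^n\big|\le n^{p(1/2-\theta)-1/2}N_n .$$
Since $d<1/2$, the right-hand side tends to $0$ in probability when $\theta$ is close enough to $1/2$. $\square$
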